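# On the Crossing of Independent Trajectories in Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal difference learning (TD) can estimate the difference in value between two states far more accurately than either value. Cheikhi and Russo attribute this to the crossing of trajectories under the most favorable coupling. The trajectories in a dataset, however, are independent. We ask which crossings determine TD's accuracy. For every finite terminating Markov reward process, we prove that TD's asymptotic variance is at most twice a *pooled crossing time* of independent trajectories. The constant is sharp. In the worst case over states, the bound is tight up to logarithmic factors for values, and for advantages in discounted and layered problems. Independence is essential: an arbitrarily small amount of shared randomness can keep the crossing time bounded while the variance grows as a power of the horizon. In particular, the published bound in terms of the best coupling is false.

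## 1 Introduction

TD breaks trajectories into transitions and fits a single value to each state. When two trajectories pass through a common state, the same estimate predicts the remainder of both, and its error should cancel when they are compared.

Cheikhi and Russo (2023) quantify this effect with the *trajectory crossing time*. This is the expected time until one trajectory reaches a state that the other has visited, minimized over all couplings of the two. They state that it replaces the horizon in the error of TD's advantage estimates.

Yet TD never observes coupled trajectories. Does it benefit from crossings that a coupling could arrange, or only from those that occur by chance? And is some form of crossing necessary for TD to be accurate?

**Our contributions.** We answer these questions for tabular batch TD.

1. *Crossing of independent trajectories is sufficient.* Follow a trajectory until it hits an independent one. Charge each step the inverse probability that a logged trajectory touches the path traced so far. TD's asymptotic variance is at most twice the expected charge, summed over the two trajectories. This single bound accounts for both data pooling and horizon truncation, and it allows arbitrary cycles.
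2. *It is necessary for uniform accuracy.* The largest charge and the largest variance agree up to a squared logarithm, and up to a single logarithm in layered problems.
3. *Crossing of dependent trajectories is not sufficient.* Two trajectories can be coupled to cross in two steps while TD's variance is linear in the horizon. Crossing-time bounds still fail if the coupling shares an arbitrarily small fraction of its random numbers.

**On the scope of the results.** Our upper bounds concern the variance in the central limit theorem. The converse concerns the worst pair of states, and we show that no converse holds pair by pair. The counterexamples do not affect the central limit theorems or the pooling-coefficient theorem of Cheikhi and Russo.

## 2 Related works

Grünewälder and Obermayer (2011) compare batch TD with Monte Carlo (MC) through unbiased estimation. Cheikhi and Russo (2023), the closest work, compute both asymptotic variances and introduce pooling and crossing. They note that their crossing bound ignores any pooling that occurs before the crossing. Cheng and Weare (2024) bound TD's relative variance through connection probabilities between states. Pan and Schölkopf (2026) show that phased TD has limiting variance no larger than that of MC. To our knowledge, no earlier work characterizes TD's variance through intersections of independent paths.

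Gluing coupled chains at a meeting can change their laws (Rosenthal, 1997). Häggström (2001) and Hirscher and Martinsson (2015) construct chains that can be coupled to meet surely although their laws stay far apart. Their couplings are necessarily unfaithful, meaning that a chain does not follow its own kernel given the joint past. The couplings in our counterexamples are faithful. From Hirscher and Martinsson we take the idea of separating two trajectories by a level set of a martingale.

Peres, Sauerwald, Sousi and Stauffer (2014) study the worst-case intersection time of independent lazy chains. Using Doob's maximal inequality, they show that it dominates the hitting times of large sets. For transitive reversible chains they also characterize it spectrally. Our upper bound holds for each pair of starting states, and none of our results requires symmetry. The converse uses classical potential and second-moment estimates of hitting probabilities (see Benjamini, Pemantle and Peres, 1995), together with the moment argument of Khas'minskii (1959).

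## 3 Problem Formulation

### 3.1 Value and advantage estimation

A terminating Markov reward process (MRP) has a finite state space $\mathcal S$, an initial distribution $d$, and an absorbing state $\emptyset$ reachable from every state. Rewards have finite variance. Let $T$ be the time at which a trajectory $(S_t)$ reaches $\emptyset$, and let $V(s)$ be the expected total reward from $s$, with $V(\emptyset)=0$. Define

$$
G(s,z)=\mathbb E_s\sum_{t<T}\mathbf 1(S_t=z),\qquad \mu(z)=\sum_s d(s)G(s,z),
$$

$$
\sigma^2(z)=\operatorname{Var}[R_{t+1}+V(S_{t+1})\mid S_t=z].
$$

We set $G(\emptyset,\cdot)=0$ and assume $\mu>0$. The mean horizon is $\bar T=\sum_z\mu(z)$.

For $A\subseteq\mathcal S$, let $h_\nu(A)$ be the probability that a trajectory started from $\nu$ (a state or a distribution) visits $A$. We write $p(A)=h_d(A)$ and $p(s)=p(\{s\})$.

The dataset consists of $n$ independent trajectories started from $d$. The TD estimate $\hat V$ solves the Bellman equation of the empirical transitions and rewards. We rely on one outside result (Cheikhi and Russo, 2023, Proposition B.5). For $s,s'\in\mathcal S\cup\{\emptyset\}$, the error of $\hat V(s)-\hat V(s')$, multiplied by $\sqrt n$, converges in law to a centered normal with variance

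$$
v(s,s')=\sum_{z\in\mathcal S}\frac{\big(G(s,z)-G(s',z)\big)^2}{\mu(z)}\,\sigma^2(z). \tag{1}
$$

Taking $s'=\emptyset$ gives value estimation. Convergence in law implies $\liminf_n n\cdot\mathrm{MSE}\ge v(s,s')$, so lower bounds on $v$ also apply to the mean squared error.

### 3.2 Crossing times

Let $X$ and $Y$ be trajectories from $s$ and $s'$, which remain at $\emptyset$ after terminating. Write $X_{0:t}=\{X_0,\dots,X_t\}$. For a coupling $\psi$ of $X$ and $Y$, let

$$
H_\psi(s,s')=\mathbb E_\psi\min\{t: X_{0:t}\text{ and }Y_{0:t}\text{ share a state}\}.
$$

The shared state may be $\emptyset$. We write $H_{\rm ind}$ for the independent coupling and $H=\min_\psi H_\psi$. Theorem 8.4 of Cheikhi and Russo asserts that TD's advantage estimate satisfies

$$
\lim_{n\to\infty} n\cdot \mathrm{MSE}\le \frac{2\sigma_{\max}^2}{\min(p(s),p(s'))}\,H(s,s'),\qquad \sigma^2_{\max}=\max_z\sigma^2(z). \tag{2}
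$$

## 4 Intuition: a corridor with two exits

One family of examples separates the different notions of crossing. Fix integers $m\ge2$ and $L\ge1$.

- There are two equally likely initial states. State $s$ moves to the integer $1$, and state $s'$ moves to $0$.
- In the corridor $1-m<x<m$, the process is a simple random walk.
- The states $m$ and $1-m$ begin two disjoint deterministic tails. Each has $L$ states and ends in termination.
- All rewards are independent fair signs, so $V\equiv0$ and $\sigma^2\equiv1$.

The right tail is reached with probability $m/(2m-1)$ from $s$ and $(m-1)/(2m-1)$ from $s'$. Each of the $2L$ tail states has $\mu=1/2$. Hence

$$
v(s,s')\ge\frac{4L}{(2m-1)^2}\ge \frac{L}{m^2},\qquad \sum_z|G(s,z)-G(s',z)|\ge\frac Lm. \tag{3}
$$

Let $\psi_\rho$ be the following coupling. At each step the two walks use the same coin with probability $\rho$, and independent coins otherwise.

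**Theorem 4.1.** *In the corridor MRP:*

1. *If $m=2$, then $H(s,s')\le H_{\psi_1}(s,s')=2$, while $v(s,s')\ge4L/9$. Thus (2) fails for every $L\ge19$.*
2. *If $0<\rho\le1$ and $L=\lceil m^{2+\rho}\rceil$, then*
$$H_{\psi_\rho}(s,s')\le5+1/\rho,\qquad v(s,s')\ge(\bar T/2)^{\rho/(2+\rho)}.$$
3. *If $L=m^3$, then $H_{\rm ind}(s,s')\le2m+1$, while $\sum_z|G(s,z)-G(s',z)|\ge m^2$.*

Part 1 can be checked by hand. With a common coin, one walk immediately steps onto the state that the other has just left. The right side of (2) is then at most $8$.

**Why splicing fails.** The published proof of (2) follows $Y$ to the crossing state, continues along $X$, and treats the result as a trajectory from $s'$. In part 1, the spliced path always ends in the same tail as $X$. It therefore exits to the right with probability $2/3$, whereas a trajectory from $s'$ does so with probability $1/3$.

That argument aims to show $\sum_z|G(s,z)-G(s',z)|\le2H(s,s')$. By part 3, this inequality fails by an unbounded factor even with $H_{\rm ind}$ in place of $H$. A positive result needs a different proof.

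## 5 Horizon truncation and the pooled crossing time

From now on, $X$ and $Y$ are independent. Let

$$
\kappa=\min\{t: X_t\in\{Y_0,Y_1,\dots\}\}
$$

be the first time $X$ hits the *entire* trajectory $Y$. Since $Y$ visits $\emptyset$, we have $\kappa\le T$. Define $\kappa'$ by exchanging $X$ and $Y$.

**Definition 5.1 (Pooled crossing time).** For $s,s'\in\mathcal S\cup\{\emptyset\}$, let

$$
\Gamma(s\to s')=\mathbb E\sum_{t<\kappa}\frac{\sigma^2(X_t)}{p(X_{0:t})},\qquad \Gamma(s,s')=\Gamma(s\to s')+\Gamma(s'\to s).
$$

**Theorem 5.2.** *In every terminating MRP, and for all $s,s'\in\mathcal S\cup\{\emptyset\}$,*

$$
v(s,s')\le2\,\Gamma(s,s').
$$

*The constant $2$ cannot be reduced.*

For comparison, the asymptotic variance of first-visit MC at $s$ is $\mathbb E\sum_{t<T}\sigma^2(X_t)/p(X_0)$ (Cheikhi and Russo, 2023, Proposition B.4). The pooled crossing time changes this expression in two places. The sum stops at the crossing, which is horizon truncation. The denominator counts logged trajectories that touch *any* state of the path so far, which is pooling.

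Since $p(X_{0:t})\ge p(s)$, and neither $\kappa$ nor $\kappa'$ exceeds the first time the two paths share a state, we obtain a valid replacement for (2).

**Corollary 5.3.** *For $s,s'\in\mathcal S$,*

$$
v(s,s')\le2\sigma_{\max}^2\left(\frac{\mathbb E\kappa}{p(s)}+\frac{\mathbb E\kappa'}{p(s')}\right)\le\frac{4\sigma_{\max}^2}{\min(p(s),p(s'))}\,H_{\rm ind}(s,s').
$$

**Two examples.** Take $\sigma^2\equiv1$. Suppose $k$ equally likely initial states begin disjoint paths of $m$ states, which merge into a common path of $L$ states. For distinct initial states, $v(s,\emptyset)=\Gamma(s,\emptyset)=km+L$ and $v(s,s')=\Gamma(s,s')=2km$.

The new bound can also be much smaller than the one claimed in (2). Consider deterministic motion around a cycle of $2m$ states, with uniform $d$ and termination probability $1/(4m^2)$ per step. For antipodal states, every coupling has $H_\psi\ge3m/4$. But $\kappa\le m$, and $\kappa=0$ unless $Y$ terminates within $m$ steps. Thus $\mathbb E\kappa\le1/4$. Since $p(s)\ge1/2$, the corollary gives $v(s,s')\le2$.

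**Intuition for the result.** In the corridor, independent walks avoid each other only if both escape outward, which has probability $1/m^2$. Their exit probabilities differ by order $1/m$, so crossing does not control that difference. It does control its square, and the square is what appears in (1). Positive correlation makes the double escape polynomially rarer and breaks this balance. In a general MRP, the function $G(\cdot,z)$ plays the role of position in the corridor, separately for each $z$.

## 6 The necessity of crossing

Call an MRP *discounted* if every state terminates with the same probability $1/\bar T$. Call it *layered* if its states are partitioned into layers that every logged trajectory visits in order, one per step, before terminating.

Given a family of pairs of states, let $v^*$ and $\Gamma^*$ be the maxima of $v$ and $\Gamma$ over the family. Theorem 5.2 gives $v^*\le2\Gamma^*$.

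**Theorem 6.1.** *Suppose $\sigma^2\equiv1$.*

1. *For the pairs $(s,\emptyset)$ in any terminating MRP,*
$$\Gamma^*\le4\,v^*\log^2(ev^*).$$
2. *For all pairs in $\mathcal S$, in a discounted MRP with at least two states,*
$$\Gamma^*\le4000\,v^*\log^2(e\bar Tv^*).$$
3. *For pairs in a common layer, in a layered MRP where some layer has at least two states,*
$$\Gamma^*\le52\,v^*\log(ev^*).$$

*In each case, at least one logarithmic factor is necessary.*

Both $v$ and $\Gamma$ are linear in $\sigma^2$ with nonnegative coefficients. For general positive variances, the comparison therefore costs a further factor $\max\sigma^2/\min\sigma^2$, with the logarithms evaluated at unit variance.

**Individual pairs.** The maximum over pairs cannot be removed. Suppose two equally likely initial states both lead into $W$ layers of $W$ states, with uniform transitions and $\sigma^2\equiv1$. Then $v(s,s')=4$, while $\Gamma(s,s')\ge 2W/e$. The large variance predicted by Theorem 6.1 occurs at pairs in the wide layers.

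**The long-horizon limit.** For a fixed irreducible chain, the logarithm in part 2 stays bounded as $\bar T\to\infty$. Passing to the limit gives a statement about Markov chains alone.

**Corollary 6.2.** *Consider a finite irreducible Markov chain with at least two states, stationary law $\pi$, and hitting times $\tau_z$. For independent copies $X,Y$ started from $s,s'$, let*

$$
\Delta(s,s')=\sum_z\pi(z)\big(\mathbb E_s\tau_z-\mathbb E_{s'}\tau_z\big)^2,\qquad N(s,s')=\sum_{i,j\ge0}\mathbb P(X_{0:i}\text{ and }Y_{0:j}\text{ are disjoint}).
$$

*Then $\Delta(s,s')\le4N(s,s')$, and the maxima over pairs satisfy $N^*\le2000\,\Delta^*\log^2(e\Delta^*)$.*

For a reversible chain with non-unit eigenvalues $\lambda_j$, the $\pi\times\pi$ average of $\Delta$ is $2\sum_j(1-\lambda_j)^{-2}$. Peres et al. identify this sum, up to constants, with the squared intersection time when the chain is also lazy and transitive. Corollary 6.2 is a counterpart for arbitrary irreducible chains.

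## 7 Open questions

Parts 1 and 2 of Theorem 6.1 leave a gap between one logarithm and two. It would also be useful to have a path description that is tight for each individual pair. Such a description must credit the cancellation that occurs when two states have the same successor distribution, without crediting the crossings of Theorem 4.1.

## A Proofs

All functions on $\mathcal S$ are extended by zero at $\emptyset$. We first record three consequences of the strong Markov property.

**Lemma A.1.** *Let $f\ge0$ and $u(x)=\sum_zG(x,z)f(z)$. Let $\nu$ be an initial law, $\nu(u)$ the mean of $u$ under $\nu$, and $A\subseteq\mathcal S$ a nonempty set.*

*(i) $h_\nu(A)\min_Au\le\nu(u)$.*

*(ii) If $f$ vanishes outside $A$, then $\nu(u)\le h_\nu(A)\max_{\mathcal S}u$.*

*(iii) For $c\ge0$, $\ \mathbb E_\nu\sum_{t}f(S_t)\mathbf 1\big(\min_{i\le t}u(S_i)>c\big)\ge\nu(u)-c$.*

*Proof.* For every stopping time $\theta\le T$,

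$$
\nu(u)=\mathbb E_\nu\sum_{t<\theta}f(S_t)+\mathbb E_\nu u(S_\theta).
$$

For (i) and (ii), stop on entering $A\cup\{\emptyset\}$. For (iii), stop when $u(S_t)\le c$. ∎

### A.1 Proof of Theorem 5.2

By independence, $\mathbb P(\kappa>t\mid X)=1-h_{s'}(X_{0:t})$ for $t<T$. Hence $\Gamma(s\to s')=\sum_z\sigma^2(z)\Gamma_z$, where

$$
\Gamma_z=\mathbb E\sum_{t<T}\mathbf 1(X_t=z)\,\frac{1-h_{s'}(X_{0:t})}{p(X_{0:t})}.
$$

Fix $z$. Put $u=G(\cdot,z)$ and $m_t=\min_{i\le t}u(X_i)$. When $m_t>0$, apply Lemma A.1(i) to the set $X_{0:t}$, first from $s'$ and then from $d$. This gives

$$
h_{s'}(X_{0:t})\le\frac{u(s')}{m_t},\qquad p(X_{0:t})\le\frac{\mu(z)}{m_t}.
$$

The ratio in $\Gamma_z$ is nonnegative, so in all cases it is at least $(m_t-u(s'))_+/\mu(z)$. By Lemma A.1(iii),

$$
\begin{aligned}
\mu(z)\Gamma_z&\ge\mathbb E\sum_t\mathbf 1(X_t=z)\,(m_t-u(s'))_+\\
&=\int_{u(s')}^\infty\mathbb E\sum_t\mathbf 1(X_t=z,\ m_t>c)\,dc\\
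&\ge\int_{u(s')}^\infty(u(s)-c)_+\,dc=\tfrac12\big(G(s,z)-G(s',z)\big)_+^2 .
\end{aligned}
$$

Multiply by $\sigma^2(z)/\mu(z)$, sum over $z$, and add the same inequality with $s$ and $s'$ exchanged. By (1), $\Gamma(s,s')\ge v(s,s')/2$. Sharpness is proved in Section A.5. ∎

### A.2 Proof of Theorem 4.1

Part 1 was proved in Section 4. For the other parts, let $a_t=X_{t+1}$ and $b_t=1-Y_{t+1}$, each stopped on reaching $\{0,m\}$. These are simple random walks started from $1$. While both are running, their increments have correlation $-\rho$.

Let $\theta$ be the first time either walk stops. Let $\theta'$ be the first time that one is at $0$ or both are at $m$. Let $\mathcal E$ be the event that both stop at $m$.

If either walk is at $0$, the trajectories have crossed. On $\mathcal E$, both trajectories have terminated by time $1+\theta'+L$. Thus

$$
H_{\psi_\rho}\le1+\mathbb E\theta'+L\,\mathbb P(\mathcal E). \tag{4}
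$$

Suppose that at time $\theta$ one walk is at $m$ and the other at $j$. The second stops at $m$ with probability $j/m$, and it runs for $j(m-j)\le jm$ further steps on average. If instead one walk is at $0$, then $\theta'=\theta$ and $\mathcal E$ fails. In addition, $a_tb_t+\rho t$ is a martingale up to $\theta$. Therefore

$$
\mathbb P(\mathcal E)=\frac{\mathbb E[a_\theta b_\theta]}{m^2},\qquad \mathbb E\theta'\le\mathbb E\theta+\mathbb E[a_\theta b_\theta],\qquad \mathbb E[a_\theta b_\theta]+\rho\,\mathbb E\theta=1. \tag{5}
$$

**Part 3.** For $\rho=0$, we have $\mathbb P(\mathcal E)=m^{-2}$. Since $\mathbb E\theta\le m-1$, we also have $\mathbb E\theta'\le m$. Apply (3) and (4).

**Part 2.** For $0<\rho\le1$, (5) gives $\mathbb E\theta'\le1/\rho$. We claim that $a_tb_t(a_t+b_t)^\rho$ is a supermartingale up to $\theta$. Let the current values be $a,b\ge1$, and put $w=a+b$.

- With probability $(1+\rho)/2$, the walks move in opposite directions. Then $w$ is unchanged and the product has conditional mean $ab-1$.
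- Otherwise they both move up or both move down, with equal probability. The product becomes $ab\pm w+1\ge0$, and concavity gives $(w\pm2)^\rho\le w^\rho(1\pm2\rho/w)$.

The expected next value is thus at most

$$
w^\rho\Big[\tfrac{1+\rho}2(ab-1)+\tfrac{1-\rho}2(ab+1+2\rho)\Big]=w^\rho(ab-\rho^2),
$$

which proves the claim.

If $a_\theta b_\theta\neq0$, then $a_\theta+b_\theta\ge m$. Optional stopping therefore gives $m^\rho\,\mathbb E[a_\theta b_\theta]\le2^\rho$, and so $\mathbb P(\mathcal E)\le2m^{-2-\rho}$. Since $L\le2m^{2+\rho}$, (4) yields $H_{\psi_\rho}\le5+1/\rho$.

Finally, $\bar T=1+m(m-1)+L\le2m^{2+\rho}$, and $v(s,s')\ge m^\rho$ by (3). ∎

### A.3 Proof of Theorem 6.1

**Notation.** Write $v=v^*$ and $G_x=G(x,\cdot)$. Equip vectors on $\mathcal S$ with the inner product $\langle\alpha,\beta\rangle=\sum_z\alpha(z)\beta(z)/\mu(z)$. Then $v(x,y)=\|G_x-G_y\|^2$.

For $1\le t\le T$, define the potential of the path,

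$$
U_t(x)=\frac1t\sum_{i<t}\frac{G(x,X_i)}{\mu(X_i)},\qquad x\in\mathcal S.
$$

Its mean under $d$ is $1$, so $\min U_t\le1\le\max U_t$, with extrema taken over $\mathcal S$. Lemma A.1(ii) gives, for $y\in\mathcal S$,

$$
\frac1{p(X_{0:t-1})}\le\max U_t,\qquad 1-h_y(X_{0:t-1})\le 1-\frac{U_t(y)}{\max U_t}\le\max U_t-\min U_t. \tag{6}
$$

We control these extrema with Khas'minskii's argument.

**Lemma A.2.** *Let $f_1,\dots,f_J\ge0$, $t\le\infty$, and $F_j=\sum_{i<t}f_j(S_i)$. If $\mathbb E_wF_j\le a$ for all $w$ and $j$, then $\mathbb E_w\max_jF_j\le2a\log(2J)$.*

*Proof.* We have $F_j^k\le k!\sum_{i_1\le\dots\le i_k<t}f_j(S_{i_1})\cdots f_j(S_{i_k})$. Summing out the indices from last to first with the Markov property gives $\mathbb E_wF_j^k\le k!\,a^k$. Hence $\mathbb E_we^{F_j/(2a)}\le2$. Sum over $j$ and apply Jensen's inequality. ∎

#### Part 1: values

Since $G(z,z)\ge1$, every state satisfies

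$$
\frac1{\mu(z)}\le\frac1{p(z)}=\frac{G(z,z)}{\mu(z)}\le v.
$$

In particular, $v\ge1$. As $\mu$ is a convex combination of the $G_x$, we also have $\sum_z\mu(z)=\|\mu\|^2\le v$. Together these give $|\mathcal S|\le v^2$.

Let $F=\max_x\sum_{i<T}G(x,X_i)/\mu(X_i)$. Averaging over $x\sim d$ shows that $F\ge T$. From any start $w$, the sum indexed by $x$ has mean $\langle G_w,G_x\rangle\le v$. Lemma A.2 then gives

$$
\mathbb EF\le2v\log(2|\mathcal S|)\le4v\log(ev).
$$

By (6) and the bound $1/p(s)\le v$,

$$
\sum_{t=1}^{T}\frac1{p(X_{0:t-1})}\le\sum_{t=1}^T\min\Big(v,\frac Ft\Big)\le\int_0^F\min\Big(v,\frac Ft\Big)dt=F\log(ev).
$$

The left side has mean $\Gamma(s,\emptyset)$. ∎

#### Part 2: discounted problems

Put $B=\sqrt{v\bar T}$ and $\Lambda=7\log(eB^2)$.

**Preliminary estimates.** Cauchy–Schwarz gives $\sum_z|G_x(z)-G_y(z)|\le B$. With $P$ the transition matrix on $\mathcal S$, we have $(G_x-G_y)(I-P)=\delta_x-\delta_y$. Taking $\ell^1$ norms for $x\ne y$ shows that $B\ge1$.

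Choose $z$ with $\mu(z)\le\bar T/|\mathcal S|$, and let $y$ minimize $G(\cdot,z)$ over $\mathcal S$. Then $G(y,z)\le\mu(z)\le\bar T/2$ and $G(z,z)\ge1+(1-1/\bar T)G(y,z)$. Thus $G(z,z)-G(y,z)\ge1/2$, and $v\ge1/(4\mu(z))$. It follows that $|\mathcal S|\le4B^2$, and hence $2\log(2|\mathcal S|^2)\le\Lambda$.

**The potential of the path is nearly constant.** Define

$$
f_{xy}=\frac{|G_x-G_y|}{\mu},\qquad D_t=\max_{x,y\in\mathcal S}\frac1t\sum_{i<t}f_{xy}(X_i).
$$

From a start $w\in\mathcal S$, the expected occupation measure before time $t$ is

$$
G_w-\sum_yP^t(w,y)G_y=\Big(G_w-\sum_y\nu(y)G_y\Big)+\beta\mu .
$$

Here $\beta=\mathbb P_w(T\le t)\le t/\bar T$, and $\nu=P^t(w,\cdot)+\beta d$ is a probability distribution on $\mathcal S$. The term in parentheses has norm at most $\sqrt v$. Therefore $\mathbb E_w\sum_{i<t}f_{xy}(X_i)\le v+tB/\bar T$, and Lemma A.2 gives

$$
\mathbb E_wD_t\le\varepsilon_t:=\Lambda\Big(\frac vt+\frac B{\bar T}\Big).
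$$

For $t\le T$ we have $\max U_t-\min U_t\le D_t$. By (6),

$$
\frac1{p(X_{0:t-1})}\le1+D_t,\qquad 1-h_y(X_{0:t-1})\le D_t. \tag{7}
$$

Set $r=\lceil4\Lambda B\rceil\le5\Lambda B$. Since $\Lambda\ge7$ and $\log B\le\Lambda/14$, we have $1+\log r\le\Lambda$. Consequently

$$
\varepsilon_r\le\frac{2\Lambda B}{\bar T},\qquad \Sigma:=\sum_{t=1}^r\varepsilon_t\le\Lambda v(1+\log r)+5\Lambda^2v\le6\Lambda^2v.
$$

**Trajectories cross early.** Let $K=\max_{s,s'\in\mathcal S}\mathbb E\kappa\le\bar T$. Let $\mathcal R$ be the set of pairs $(i,j)$ for which $X_{0:i}$ and $Y_{0:j}$ are disjoint subsets of $\mathcal S$.

Given $X$ and $i<T$, row $i$ of $\mathcal R$ counts the steps $Y$ takes before it terminates or enters $X_{0:i}$. Each such step terminates with probability $1/\bar T$. The row therefore has conditional mean size $\bar T\,(1-h_{s'}(X_{0:i}))$. Summing over rows gives

$$
\mathbb E|\mathcal R|=\bar T\,\mathbb E\kappa. \tag{8}
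$$

By (7), row $i$ has mean size at most $\bar T\varepsilon_{i+1}$. By symmetry, so does column $i$.

If $(r,r)\in\mathcal R$, then row $r-1$ has at least $r$ elements. By Markov's inequality, this has probability at most $\bar T\varepsilon_r/r\le1/2$. Given $(r,r)\in\mathcal R$, the Markov property and (8) bound the expected number of pairs with $i,j\ge r$ by $\bar TK$. Hence

$$
\bar TK\le2\bar T\Sigma+\tfrac12\bar TK,
$$

and so $K\le24\Lambda^2v$. Taking the geometric mean with $K\le\bar T$ also gives $K\le5\Lambda B$.

**Summing the weights.** For $t<r$, (7) gives

$$
\mathbb E\frac{\mathbf 1(\kappa>t)}{p(X_{0:t})}\le\mathbb P(\kappa>t)+\varepsilon_{t+1}.
$$

For $t\ge r$, apply (7) to the last $r$ states $X_{t-r+1},\dots,X_t$. The event $\{\kappa>t-r+1\}$ contains $\{\kappa>t\}$, and it is determined by $Y$ and $X_0,\dots,X_{t-r+1}$. The Markov property gives

$$
\mathbb E\frac{\mathbf 1(\kappa>t)}{p(X_{0:t})}\le\mathbb P(\kappa>t)+\varepsilon_r\,\mathbb P(\kappa>t-r+1).
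$$

Summing over $t$,

$$
\Gamma(s\to s')\le K+\Sigma+K\varepsilon_r\le(24+6+10)\Lambda^2v.
$$

Thus $\Gamma^*\le80\Lambda^2v\le4000\,v\log^2(e\bar Tv)$. ∎

#### Part 3: layered problems

The restriction of $\mu$ to each layer is a probability distribution. Two distinct states $x,y$ in one layer give $v\ge1/\mu(x)+1/\mu(y)\ge4$.

For $x,y$ in a common layer, let $q_t(x,y)$ be the sum of $G_x(z)G_y(z)/\mu(z)$ over the $t$ layers starting with theirs. On these layers, $\mu$ agrees with a convex combination of the $G_w$, where $w$ ranges over the layer of $x$. Moreover, $q_t(x,y)-t$ is the sum of $(G_x-\mu)(G_y-\mu)/\mu$ over the same layers. By Cauchy–Schwarz,

$$
|q_t(x,y)-t|\le v. \tag{9}
$$

**Crossing.** Here $\kappa$ is the first time that $X_t=Y_t$. Let $r=\lceil3v\rceil\le4v$. If fewer than $r$ layers remain, then $\kappa<r$. Otherwise, (9) and the Markov property at $\kappa$ give

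$$
r-v\le q_r(s,s')=\mathbb E\sum_{i<r}\frac{\mathbf 1(X_i=Y_i)}{\mu(X_i)}\le(r+v)\,\mathbb P(\kappa<r).
$$

In both cases, $\mathbb P(\kappa\ge r)\le1/2$.

**Pooling.** Take a further independent trajectory $\tau$ from $d$. For $1\le t\le T$, let

$$
Z=\frac1t\sum_{i<t}\frac{\mathbf 1(\tau\text{ visits }X_i)}{\mu(X_i)}.
$$

Then $\mathbb E[Z\mid X]=1$, and Cauchy–Schwarz gives

$$
\frac1{p(X_{0:t-1})}\le\mathbb E[Z^2\mid X]\le\frac2{t^2}\sum_{i\le j<t}\frac{G(X_i,X_j)}{\mu(X_j)}.
$$

Given $X_i$, the sum over $j$ has mean $q_{t-i}(X_i,X_i)\le t+v$. Thus $\mathbb E[1/p(X_{0:t-1})]\le2+2v/t$.

**Conclusion.** Let $M$ be the maximum of $\Gamma(s\to s')$ over pairs in a common layer. Restart both trajectories at time $r$, noting that discarding the earlier states can only decrease $p$. This gives

$$
M\le2r+2v(1+\log r)+M/2.
$$

Therefore $\Gamma^*\le2M\le32v+8v(1+\log(4v))\le52\,v\log(ev)$. ∎

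### A.4 Proof of Corollary 6.2

Terminate the chain with probability $1/\bar T=1-\gamma$ per step. Take $d=\pi$ and fair-sign rewards, so that $\mu=\bar T\pi$ and $\sigma^2\equiv1$. Let $\bar T\to\infty$. Then $p(z)\to1$ for every $z$, and

$$
G(s,z)-G(s',z)=\frac{\bar T\pi(z)}{p(z)}\big(\mathbb E_s\gamma^{\tau_z}-\mathbb E_{s'}\gamma^{\tau_z}\big)\longrightarrow\pi(z)\big(\mathbb E_{s'}\tau_z-\mathbb E_s\tau_z\big).
$$

Hence $\bar T\,v(s,s')\to\Delta(s,s')$.

By (8), $\bar T\,\mathbb E\kappa$ is the sum defining $N(s,s')$ with its terms weighted by $\gamma^{i+j}$. It therefore increases to $N(s,s')$. Since $\mathbb E\kappa\le\Gamma(s\to s')\le\mathbb E\kappa/p(s)$, we obtain $\bar T\,\Gamma(s,s')\to2N(s,s')$. Now pass to the limit in Theorem 5.2 and in part 2 of Theorem 6.1. ∎

### A.5 On tightness of the bounds

**The constant in Theorem 5.2.** Let $k\ge2$ and $m=k^2$. Run a simple random walk from $d=\delta_1$, identify $0$ with $\emptyset$, and let state $m$ terminate immediately. The only reward is a fair sign earned on leaving $m$. Then $G(x,m)=x/m$, so $v(k,1)=(k-1)^2/m$.

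A trajectory from $1$ visits $k$ before $m$, so $\Gamma(1\to k)=0$. If a trajectory from $k$ reaches $m$ and its minimum is $j$, then its range $A$ has $p(A)=1/j$. By gambler's ruin,

$$
\Gamma(k\to1)\le\sum_{c=0}^{k-1}\mathbb P_k(\text{reach }m\text{ before }c)=\sum_{c=0}^{k-1}\frac{k-c}{m-c}\le\frac{k(k+1)}{2(m-k)}.
$$

Thus $v(k,1)/\Gamma(k,1)\to2$ as $k\to\infty$.

**The logarithm in parts 1 and 3 of Theorem 6.1.** Take $W\ge2$ layers of $W$ states, with uniform initial distribution and uniform transitions. In both parts, $v^*\le2W$.

For distinct states of the first layer and $t<W$, we have $\mathbb P(\kappa>t)=(1-1/W)^t\ge1/e$ and $p(X_{0:t})\le(t+1)/W$. Hence

$$
\Gamma(s,\emptyset)\ge\Gamma(s\to s')\ge e^{-1}W\log W.
$$

**The logarithm in part 2.** Take $W\ge2$ states with uniform initial distribution, uniform transitions, and $\bar T=W$. Then $\mu\equiv1$ and $v^*=2$.

For $s\neq s'$ and $t<W$, the trajectory $X$ survives and avoids $s'$ through time $t$ with probability at least $e^{-2}$. Given this, $Y$ terminates before entering $X_{0:t}$ with probability at least $1/(t+2)$. Hence

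$$
\Gamma^*\ge\mathbb E\kappa\ge e^{-2}\log(W/2).\qquad∎
$$
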